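# Sharp End-Cut Asymptotics For Greedy Gaussian Probabilistic Regression Trees In One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where the greedy algorithm for *Probabilistic Regression (PR)* trees places its cuts. The setting is one uniform input, Gaussian output noise, Gaussian smoothing of fixed width $\sigma$, a small minimum leaf size, and $K$ cuts from $n$ observations, with $n^a\le K\le n^{(1-a)/2}$ for some $a>0$. A cut is *inner* if it is neither the leftmost nor the rightmost one allowed. For every entire regression function, we show that the number of inner cuts is asymptotic, in probability, to $\lambda\log K$, where $\lambda=(1+\sqrt5)/(8\pi\sigma^2)$. For a constant function, the largest leaf has length asymptotic to $\log\log K/(\lambda\log K)$. For every function in $H^s$, $s>1/2$, there are at most $n^{1/(2s+3)}$ inner cuts, up to logarithms. Lastly, we give explicit Sobolev functions for which the largest leaf does not shrink when $K$ is a small power of $n$. These results show how far the shrinking-leaf assumption of the consistency theory of PR trees can be verified for the algorithm itself.

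## 1 Introduction

Regression trees [4] are usually analyzed through the size of their leaves, since small leaves give a small bias. The PR trees of Alkhoury et al. [1] replace the indicator of each leaf by a smoothed version and refit all the weights after each split. Their consistency theorem, like its extension to forests [2], assumes that the largest leaf diameter tends to zero. The assumption is supported in [1] by the informal argument that more leaves should mean smaller leaves. A natural next step would be to prove it for the greedy algorithm, with a rate.

We show how little can be obtained in this direction, already for one uniform input and fixed Gaussian smoothing. In a PR tree, the splitting criterion at step $k$ is typically a monotone function of the split point over the *whole* input range. The algorithm then detaches the smallest allowed leaf at one end of the data. Once noise dominates, exceptions have probability of order $1/k$, and we find the exact constant.

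Under Gaussian output noise and the growth condition (H) below, we make three contributions: (1) for entire regression functions, we obtain the exact asymptotics of the number of inner cuts and two-sided logarithmic bounds on the largest leaf, the upper one being attained for constant functions; (2) for all functions in $H^s$, $s>1/2$, we bound the number of inner cuts by a power of $n$ smaller than the usual nonparametric model size; (3) we construct examples, in the function class of [1] and with polynomially many leaves, where the diameter assumption fails. These results concern the learned partition. They do not assert that the predictor is inconsistent.

Section 2 reviews earlier work. Section 3 describes the algorithm and states the results, and Section 4 draws their consequences. Section 5 concludes. Complete proofs are in the Supplementary Material.

## 2 Related Work

The tendency of standard trees to split noise near the boundary of a node is known as *end-cut preference*. It was established by Breiman et al. [4] and studied further by Ishwaran [11]. Cattaneo et al. [6] quantify the imbalance and derive pointwise lower bounds, and Xu et al. [17] extend the phenomenon to weak signals. In these works the cause is the large fluctuation of a standardized partial sum near the ends of a node. Smoothing the threshold with a sigmoid has accordingly been advocated as a remedy (see Su [13], who analyzes one split). Our mechanism is different. It comes from smoothing combined with joint refitting, appears only after many splits, and can persist when the signal is far above the noise.

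With one input, growing a PR tree amounts to orthogonal least squares selection [7] among translates of a sigmoid. For kernels of finite smoothness, data-independent or stabilized greedy rules spread their centers almost uniformly [12, 16]. We find the opposite behavior for the PR rule. The analyses of PR trees in [1, 2] take the shrinking of the leaves as a hypothesis, and we know of no earlier result on the partition that the greedy rule produces.

Several ideas in our proofs are borrowed. The proximity of Gaussian translates to polynomials is familiar from the flat limit [9], although here the width is fixed and the number of translates grows. We obtain it through spectral integration, as in Greengard [10]. We compare empirical and continuous norms as Cohen et al. [8] do, and the constant $\lambda$ comes from a computation of Kac–Rice type [3]. The main additional work is to control the dependence of each split on all the previous ones.

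## 3 Greedy Probabilistic Regression Trees

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f(X)+\varepsilon,\qquad X\sim\mathcal U([0,1]),\qquad \varepsilon\sim\mathcal N(0,\tilde\sigma^2),$$
with $\tilde\sigma>0$ and $\varepsilon$ independent of $X$. Fix $\sigma>0$ and set $\psi_t(x)=\Phi((x-t)/\sigma)$, where $\Phi$ is the standard normal distribution function. The cuts of a tree divide $\mathbb R$ into intervals. A PR tree is a linear combination of the functions $\Psi(\cdot;[t,t'],\sigma)=\psi_t-\psi_{t'}$ attached to these leaves. For a set of cuts $S$, it therefore ranges over
$$V(S)=\operatorname{span}\{1,\ \psi_t:t\in S\}.$$

**Growing the tree** A *candidate* is a midpoint of two consecutive observations in a leaf that leaves at least $n_{\min}\ge1$ observations in each child. Step $k$ selects the candidate $t_k$ that minimizes the residual sum of squares once all weights are refitted. This is criterion (5) of [1], minimized over all current leaves and evaluated in exact arithmetic. We stop after $K=K_n$ cuts and assume throughout that, for some $a>0$,
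$$K\ge n^a,\qquad n_{\min}K^2\le n^{1-a}.\tag{H}$$

We call $t_k$ an *end cut* if it is the smallest or largest candidate in the whole tree at step $k$, and an *inner cut* otherwise. Let $N_n$ be the number of inner cuts. Let $\Delta_n$ be the largest length of a final leaf intersected with $[0,1]$.

**Split directions** We extend $V(S)$ to multisets by adding successive $t$-derivatives of $\psi_t$ at repeated points. Let $\psi[S,t]$ be the divided difference of $u\mapsto\psi_u$ at the points of $S$ and $t$. Project it off $V(S)$ for the empirical inner product $\langle g,h\rangle_n=n^{-1}\sum_i g(X^{(i)})h(X^{(i)})$, and write the residual as $\tau(S,t)e(S,t)$, with $\tau>0$ and $\|e\|_n=1$.

We call $e=e(S,t)$ a *direction* of *level* $|S|+1$ and set $\Sigma(e)=t+\sum_{u\in S}u$. With $S_k=\{t_1,\dots,t_k\}$, step $k$ maximizes $|\langle Y,e(S_{k-1},t)\rangle_n|$ over the candidates. Our first result says that a direction depends on little more than the average of its cuts.

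**Proposition 1.** *There is $C=C(\sigma)$ such that, with probability tending to one, any two directions $e,e'$ of the same level $j\le K+2$ satisfy*
$$\|e-e'\|_n\le C\,\frac{1+|\Sigma(e)-\Sigma(e')|}{j}.$$

Moving the $k$-th cut across the entire input range thus turns its direction by only $O(1/k)$.

**Inner cuts** Divide $[0,1]$ into $b\le(\log n)^2$ equal bins. Let $B_k\in\{1,\dots,b\}$ be the bin containing $t_k$ if this cut is inner, and let $B_k=0$ otherwise. After $k_0=\lceil(\log n)^{15}\rceil^6$ steps, inner cuts behave like independent rare events with uniform locations. Their intensity involves
$$\lambda=\frac{1+\sqrt5}{8\pi\sigma^2}.$$

**Proposition 2.** *Let $f$ be the restriction of an entire function, and let $\epsilon\in(0,1)$. The sequence $(B_k)_{k_0\le k\le K}$ can be coupled with sequences $(B_k^-)$ and $(B_k^+)$, each made of independent variables in $\{0,\dots,b\}$ with*
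$$\mathbb P(B_k^\pm=i)=(1\pm\epsilon)\frac{\lambda}{bk},\qquad 1\le i\le b,$$
*so that, with probability tending to one, for all these $k$,*
$$B_k^-\ne0\ \Rightarrow\ B_k=B_k^-,\qquad B_k\ne0\ \Rightarrow\ B_k^+=B_k.$$

Together with a bound on the early steps, this gives our main result.

**Theorem 1.** *Assume (H), and let $f$ be the restriction of an entire function.*

*(i) $N_n/\log K\to\lambda$ in probability.*

*(ii) For every $\epsilon>0$, with probability tending to one,*
$$\frac{1-\epsilon}{\lambda\log K}\le\Delta_n\le(1+\epsilon)\frac{\log\log K}{\lambda\log K}.$$

*(iii) If $f$ is constant, then $\Delta_n\log K/\log\log K\to1/\lambda$ in probability.*

**Sobolev functions** Inner cuts remain scarce under finite smoothness.

**Theorem 2.** *Assume (H), and let $f\in H^s([0,1])$ with $s>1/2$. There is a constant $C$ such that, with probability tending to one,*
$$N_n\le C\,n^{1/(2s+3)}(\log n)^{14}.$$

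In particular, at the classical model size $K\asymp n^{1/(2s+1)}$, the proportion of inner cuts tends to zero for every $f\in H^s$. For some functions, inner cuts stop altogether.

**Theorem 3.** *Let $f(x)=(1-x)^\alpha$, where $\alpha>1/2$ is not an integer. Assume (H) and $K\le n^{a'}$ for some $a'<1/(4\alpha+3)$. There is $j_0=j_0(\alpha,\sigma)$ such that, with probability tending to one, all cuts from step $j_0$ on are end cuts and $\Delta_n\ge1/(2j_0)$.*

## 4 Consequences For The Analysis Of PR Trees

**The diameter assumption** Theorem 1 of [1] requires the leaves, intersected with $[-M,M]$, to shrink. The leftmost greedy leaf always contains $[-M,0]$, so we adopt the more favorable reading $\Delta_n\to0$. Even this can fail. The function $(1-x)^{3/4}$ belongs to $H^s$ for all $s<5/4$, hence to the class of [1]. By Theorem 3, a tree with $K=\lfloor n^{1/7}\rfloor$ and $n_{\min}=1$ keeps a leaf of length bounded below.

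**Rates** For entire functions, Theorem 1 proves that $\Delta_n\to0$, but no fixed power of $\Delta_n$ decays faster than polylogarithmically. Moreover, the approximation bound in Proposition 1 of [1] is at least of order $(\beta_n\Delta_n)^2$ when $M\ge1$ and $f\ne0$, and the truncation level used there is $\beta_n\asymp(\log n)^2$. On our trees, this bound diverges at least like $(\log n)^2$.

**Interpretability** Each end cut creates a final leaf with exactly $n_{\min}$ observations. With probability tending to one, all end cuts lie within $1/(2K)$ of $0$ or $1$ (Section A). Hence $N_n+3$ leaves carry all but $O(1/K)$ of the membership probability of every input, although the fitted space has dimension $K+1$. Concentration on a few leaves, which [1] uses as evidence of interpretability, can thus coexist with a high-dimensional fit.

## 5 Conclusion

For univariate Gaussian PR trees with uniform design and under (H), we have shown that an entire regression function leads to only about $\lambda\log K$ inner cuts. The largest leaf then shrinks logarithmically, and for some Sobolev functions and tree sizes it does not shrink at all. A general guarantee for the greedy algorithm must therefore avoid the diameter assumption.

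Our statements are asymptotic and do not describe the trees with at most ten leaves used in the experiments of [1]. We leave open the cases of several inputs and of $K\ge\sqrt n$, as well as the optimality of the exponent in Theorem 2.

## Broader Impact

This study is a mathematical analysis of an existing algorithm and uses no data.

---

# Supplementary Material

Section B studies the directions. Section C bounds the number of steps at which an inner cut is possible, Section D computes the probability of such a cut, and Section E proves the theorems.

## A Notation and assumptions

We map $[0,1]$ affinely onto $I=[-1,1]$. The width becomes $\omega=2\sigma$ and the directions are unchanged. We write $S+t$ for the multiset obtained by adding $t$ to $S$. The space $V(S)$ has dimension $|S|+1$. By Rolle's theorem, its nonzero elements have at most $|S|$ zeros, so they can be identified with their vectors of sample values. We use the following notation.

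- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform probability on $I$, and $\mathcal P_j$ is the space of polynomials of degree at most $j$.
- $q_j$ is the orthonormal Legendre polynomial, so $|q_j|\le q_j(1)=\sqrt{2j+1}$.
- $R_m$ is the orthogonal projection on the Legendre modes of degree greater than $m$. For $m<0$ it is the identity.
- $p_0,\dots,p_{n-1}$ are the orthonormal polynomials for $\langle\cdot,\cdot\rangle_n$.

The number $\rho\in(0,1)$ is arbitrary but fixed, and $n$ is large. Constants $C$ may depend on $\sigma$ and $\rho$, and from Section C on also on $f$ and $\tilde\sigma$. By Taylor expansion, an entire function is within $O(\rho^d)$ of $\mathcal P_d$, uniformly on $I$. A bound such as $C(d+1)\rho^{d/2}$, once proved for every $\rho$, can be rewritten as $C\rho^d$.

**The design** Let $D=\lfloor n^{1/2-a/4}\rfloor$ and $\epsilon_n=n^{-a/4}\log n$, so that $K+2\le D/2$. With probability tending to one:

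**(D1)** $\big|\|p\|_n^2-\|p\|^2\big|\le\epsilon_n\|p\|^2$ for all $p\in\mathcal P_D$.

**(D2)** After any sequence of at most $K$ cuts, every point of $I$ is within $1/K$ of a candidate.

For (D1) we use the matrix Chernoff bound [15, Theorem 1.1]. Consider independent positive semidefinite $d\times d$ matrices of norm at most $r$ whose sum has mean $\mathrm{Id}$. This sum deviates from $\mathrm{Id}$ by more than $\epsilon\in(0,1)$ with probability at most $2d\,e^{-\epsilon^2/(3r)}$. Apply this to the empirical Gram matrix of $q_0,\dots,q_D$, with $r=(D+1)^2/n$.

For (D2), at most $2n_{\min}(K+1)$ midpoints are not candidates, and all sample spacings are at most $6\log n/n$ with probability tending to one. By (H), $n_{\min}K\log n/n=o(1/K)$.

Unless stated otherwise, we condition on a design satisfying (D1) and (D2). All estimates are uniform over such designs. By (D2), end cuts lie within $1/K$ of $\pm1$, so that
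$$\Delta_n\ge\frac{1-1/K}{N_n+1}.\tag{1}$$

## B Proof of Proposition 1: geometry of the directions

Call $\theta\in I$ a *center* of $S$ if $|\sum_{t\in S}(t-\theta)|\le4$. Given $\theta$, set
$$W(x)=e^{-(x-\theta)^2/(2\omega^2)},\qquad\chi(x)=\frac{x-\theta}{\omega^2},\qquad s_t=\frac{t-\theta}{\omega^2}.$$
Then $(Wg)'=W(\partial-\chi)g$, and $\psi_t'=A_\theta(t)We^{s_tx}$ for some number $A_\theta(t)>0$.

### B.1 Comparison with polynomials

**Lemma B.1.** *There is a constant $k_*$ such that the following holds when $|S|=k\ge k_*$, $\theta$ is a center of $S$, and $U=V(S)/W$.*

*(i) For $g\in U$ and $d\ge0$, $\|R_{k+d}g\|\le Ck^{-1}\rho^d\|g\|$ and $\|R_{k+d}g\|_\infty\le C\rho^d\|g\|$.*

*(ii) For $0\le d\le k$ and $p\in\mathcal P_{k-d}$, some $g\in U$ satisfies $\|g-p\|_\infty\le C\rho^d\|p\|$.*

*Proof.* **Step 1: an integral equation.** Let $\nu_0=0$ and $\nu_j=(4j^2-1)^{-1/2}$ for $j\ge1$. The bounded operator defined by $Jq_j=\nu_{j+1}q_{j+1}-\nu_jq_{j-1}$ satisfies $\partial J=\mathrm{Id}$. For $m\ge0$ we have $\|R_mJg\|\le\frac2{m+1}\|R_{m-1}g\|$. Iterating, and using $(k+1)!/(k+1-r)!\ge(k/e)^r$, we get
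$$\|R_mJ^rg\|\le(2e/k)^r\|R_{m-r}g\|\qquad(m\ge k,\ r\le k+1).$$
Also, $\|R_m(\chi g)\|\le C\|R_{m-1}g\|$. Write $\prod_{t\in S}(1-s_tz)=\sum_rc_rz^r$ and define
$$M=\Big(\sum_{r=0}^kc_rJ^r\Big)(\mathrm{Id}-J\chi),\qquad\text{so that}\qquad\partial^{k+1}M=\Big(\prod_{t\in S}(\partial-s_t)\Big)(\partial-\chi).\tag{2}$$
The last operator annihilates $U$. Hence $R_mMg=0$ for $g\in U$ and $m\ge k$.

**Step 2: $M$ is close to the identity.** Since $\theta$ is a center, $|c_1|\le C$. The inequality $|1-z|\le\exp(-\operatorname{Re}z+|z|^2/2)$ shows that $\prod(1-s_tz)$ is bounded by a constant on $|z|=k^{-1/2}$. Cauchy's estimate gives $|c_r|\le Ck^{r/2}$. Expanding $M$, we obtain, for large $k$, all $m\ge k$ and all $g\in L^2$,
$$\|R_m(M-\mathrm{Id})g\|\le\frac Ck\sum_{r\ge1}(\rho/2)^r\|R_{m-r}g\|.\tag{3}$$

**Step 3: conclusion.** For $g\in U$, the left side of (3) equals $\|R_mg\|$. The bound $\|R_mg\|\le\rho^{m-k}\|g\|$ is trivial for $m\le k$, and follows for all $m$ by induction once $C/k\le1$. Inserting it in (3) gives the first part of (i). The second follows from $\|R_mg\|_\infty\le\sum_{j>m}\sqrt{2j+1}\,\|R_{j-1}g\|$.

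By (i), $\mathrm{Id}-R_k:U\to\mathcal P_k$ is injective, hence bijective. Let $g$ be the preimage of $p$, so that $\|g\|\le2\|p\|$. Since $R_{k-r}g=R_kg$ for $r\le d$, inequality (3) with $m=k$ yields $\|R_kg\|\le Ck^{-1}\rho^d\|p\|$. Combined with (i), this gives $\|R_{k+j}g\|\le Ck^{-1}\rho^{(d+j)/2}\|p\|$ for $j\ge0$. Summing as before proves (ii). ∎

**Lemma B.2.** *Let $1\le j\le K+2$.*

*(i) If $h\in V(S)$ with $|S|=j$, or if $h\in W\mathcal P_j$, then $h$ is within $Cj\rho^d\|h\|$ of $\mathcal P_{j+d}$ in the uniform norm, and $\|h\|_n=(1+O(\epsilon_n))\|h\|$.*

*(ii) A direction $e$ of level $j$ satisfies $|\langle e,p_i\rangle_n|\le Cj\rho^{|i-j|}$ for all $i$.*

*Proof.* (i) Write $h=Wg$. In the first case, enlarge $S$ if $j<k_*$ and take for $\theta$ its mean. Approximate $W$ in $\mathcal P_d$, and approximate $g$ by $g-R_{j+d}g$, whose uniform norm is at most $(j+d+1)\|g\|$. By Lemma B.1, the product is within $C(j+d+1)\rho^d\|h\|$ of $h$, and it has degree at most $j+2d$. This proves the first claim. The second follows by approximating in $\mathcal P_D$ and using (D1).

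(ii) For $i\ge j$, use (i). For $i<j$, we may assume $j>k_*$. Let $d=\lfloor(j-1-i)/2\rfloor$. Approximating $1/W$ in $\mathcal P_d$ shows that $p_i$ is within $C\rho^d$, in empirical norm, of $Wp$ for some $p\in\mathcal P_{j-1-d}$ with $\|p\|\le C$. By Lemma B.1(ii), $p_i$ is then within $C\rho^d$ of the space $V(S)$ to which $e=e(S,t)$ is orthogonal. ∎

### B.2 Directions and residual norms

Let $w_j$ be the empirical unit vector of $W\mathcal P_j$ that is empirically orthogonal to $W\mathcal P_{j-1}$, with $w_j/W$ having a positive leading coefficient.

**Lemma B.3.** *Let $|S|=k$ and $j=k+1\le K+2$. If $\theta$ is a center of both $S$ and $S+t$, then $\|e(S,t)-w_j\|_n\le C/j$. Moreover, as $k\to\infty$ with $k\le K$, uniformly in $S$ and $t$,*
$$\frac{\tau(S+t,t)}{\tau(S,t)}=\frac{1+o(1)}{2\omega^2k}.\tag{4}$$

*Proof.* We may assume that $k$ is large. For $g\in V(S)/W$, Lemma B.1 and (D1) give
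$$\|R_kg\|_n\le2\|R_kg\|+\|R_Dg\|_\infty\le C\|g\|/k.$$
The spaces $V(S)$ and $W\mathcal P_k$ have equal dimension, so their empirical projectors differ by $O(1/k)$. The same holds for $V(S+t)$ and $W\mathcal P_j$. Subtracting projectors gives $\|e(S,t)\mp w_j\|_n\le C/k$ for one choice of sign.

Now write $e(S,t)=Wg$. Applying Lemma B.2(i) to $W(g-R_jg)\mp w_j$ shows that $\|g\mp w_j/W\|\le C/k$. Let $M$ be the operator (2) built from $S$. By (3),
$$\langle Mg,q_j\rangle=\pm\frac1{m_j}+O(1/k),\qquad m_j=\min\{\|Wp\|_n:p\in\mathcal P_j,\ \langle p,q_j\rangle=1\}\le C.\tag{5}$$

For $t\notin S$ we have $\psi[S,t]=\psi_t/\prod_{u\in S}(t-u)$ modulo $V(S)$. Thus (2) gives
$$\partial^jMg=\omega^{-2k}A_\theta(t)e^{s_tx}/\tau(S,t),$$
and this extends to all $t$ by continuity. By Rodrigues' formula, the $q_j$-coefficient of a smooth function is $\nu_1\cdots\nu_j$ times the mean of its $j$-th derivative under the density proportional to $(1-x^2)^j$. This density concentrates at $0$, so
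$$\langle Mg,q_j\rangle=(1+o(1))\,\nu_1\cdots\nu_j\,\omega^{-2k}A_\theta(t)/\tau(S,t)>0.\tag{6}$$
The sign in (5) is therefore positive, which proves the first claim.

Szegő's theorem [14, Theorem 12.7.1] states that, for a positive continuous weight on $I$, the leading coefficient of the $j$-th orthonormal polynomial, divided by $2^j$, has a finite positive limit. Apply it to the weights $W^2$ and $1$. It shows that the analogue of $m_j$ for $\|\cdot\|$ has a positive limit. The convergence is uniform in $\theta$, because the logarithm of this minimum is Lipschitz in $\theta$, uniformly in $j$. By Lemma B.2(i), $m_{j+1}/m_j\to1$ uniformly.

Finally, take for $\theta$ the mean of $S$, which is a center of $S$, $S+t$ and $S+t+t$. Comparing (5) and (6) for $S$ and for $S+t$ gives the ratio $(1+o(1))\nu_{j+1}\omega^{-2}$, which is (4). ∎

*Proof of Proposition 1.* If $|\Sigma(e)-\Sigma(e')|\le2$, apply Lemma B.3 to both directions with $\theta=\Sigma(e)/j$. In general, let $v_j(\theta)$ be the direction of level $j$ whose $j$ points all equal $\theta$. Join $e$ to $e'$ through such directions, moving $\theta$ by at most $2/j$ at a time. ∎

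For fixed $\theta$, the vectors $v_1(\theta),v_2(\theta),\dots$ are orthonormal by construction.

## C Counting the steps that allow an inner cut

### C.1 Scores

Let $y=\sqrt n\,Y/\tilde\sigma=\mu+\zeta$, where $\mu=\sqrt nf/\tilde\sigma$. Write $\mu_i,\zeta_i$ for the coordinates in the basis $(p_i)$. The $\zeta_i$ are independent standard normal variables, and $\mathcal F_i$ denotes the $\sigma$-field generated by $\zeta_0,\dots,\zeta_i$. Put $T_k=t_1+\dots+t_k$.

At step $k$, with $S=S_{k-1}$, consider the orthonormal directions
$$u_1(t)=e(S,t),\qquad u_2(t)=e(S+t,t),\qquad u_3(t)=e(S+t+t,t).$$
We have $\partial_t\psi[S,t]=\psi[S+t,t]$ and $\partial_t\psi[S+t,t]=2\psi[S+t+t,t]$. Together with orthonormality, this gives
$$u_1'=\kappa_1u_2,\qquad u_2'=-\kappa_1u_1+\kappa_2u_3,\tag{7}$$
where $\kappa_1=\tau(S+t,t)/\tau(S,t)$ and $\kappa_2=2\tau(S+t+t,t)/\tau(S+t,t)$. By (4), $\kappa_1\sim\kappa$ and $\kappa_2\sim2\kappa$ uniformly, with $\kappa=1/(2\omega^2k)$.

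Let $F(t),G(t),H(t)$ be the inner products of $y$ with $u_1(t),u_2(t),u_3(t)$. The algorithm maximizes $|F|$, and $F'=\kappa_1G$. Hence **an inner cut requires $G$ to vanish somewhere on $I$.**

Call step $k$ *clear* if $|F|\ge1/k$ and $|G|\ge1/k$ throughout $I$. A clear step produces an end cut within $1/K$ of $\operatorname{sign}(FG)$.

We measure the size of a vector near level $j$ by
$$|z|_j=\sum_i\min(1,j^2\rho^{|i-j|})\,|\langle z,p_i\rangle_n|.$$
For $j\ge2$, the weights sum to $O(\log j)$. Bounding each coordinate by Proposition 1 and Lemma B.2(ii), we obtain, for directions $e,e'$ of level $j$,
$$|\langle z,e\rangle_n|\le C|z|_j,\qquad|\langle z,e-e'\rangle_n|\le C_0\,\frac{1+|\Sigma(e)-\Sigma(e')|}{j}\,|z|_j.\tag{8}$$
Given $\ell\ge(\log j)^2/2$, a bar denotes projection on $\operatorname{span}\{p_i:|i-j|\le\ell\}$. For large $j$, $\|e-\bar e\|_n\le Cj\rho^\ell\le1/j$. We can thus choose $C_0$ so that (8) also holds with $\bar e'$ in place of $e'$ on the left.

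If $f$ is entire, then $|\mu_i|\le C\sqrt n\rho^i$, and therefore
$$|\mu|_j\le C\sqrt n\,j^3\rho^j.\tag{9}$$

### C.2 A bound on each dyadic block

**Lemma C.1.** *Let $m\le K$ exceed a large constant, and let $\ell$ be an integer with $(\log m)^2\le\ell\le m$. With probability at least $1-e^{-\ell}$, the number of unclear steps in $[m,2m)$ is at most*
$$C\ell^6\Big(1+\frac1m\sum_{k=m}^{2m}|\mu|_k\Big).$$

*Proof.* We compare $(T_k)$ with a small family of delayed walks whose scores are conditionally Gaussian.

**Step 1: windows.** Outside an event of probability at most $e^{-\ell}/2$, we have $|\zeta_i|\le\ell+(i-3m)_+$ for all $i$. In that case $|y|_k\le b_k:=\ell^2+|\mu|_k$ for $m\le k\le2m$.

Set $\delta_k=(20C_0+1)\ell^2b_k/m$, and give step $k$ the weight $\delta_k+\delta_{k+1}$. From left to right, divide the steps of the block into maximal windows of weight at most $1$, a heavier step forming a window by itself. Two consecutive windows have total weight above $1$, so there are at most $1+4\sum_{k=m}^{2m}\delta_k$ windows. It suffices to show that each window $[k_1,k_2]$ of weight at most $1$ has at most $6\ell^2$ unclear steps.

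**Step 2: delayed walks.** For each integer $z$ with $|z|\le2m$, set $Z_k=z$ for $k<k_1$. For $k\ge k_1$, let $\theta_k$ be the point of $I$ nearest to $Z_{k-3\ell}/k$, and define
$$\tilde g_k=\langle y,\bar v_k(\theta_k)\rangle_n,\qquad Z_k=Z_{k-1}+\operatorname{sign}(\tilde g_k\tilde g_{k+1}).$$
By induction, $Z_k$ is $\mathcal F_{k+\ell+1}$-measurable, $\theta_k$ is $\mathcal F_{k-\ell-1}$-measurable, and $\tilde g_k$ is $\mathcal F_{k+\ell}$-measurable. Given $\mathcal F_{k-\ell-1}$, the variable $\tilde g_k$ is Gaussian with standard deviation at least $1-1/m$. The event $|\tilde g_k|\le\delta_k$ thus has conditional probability at most $\delta_k$.

Consider the indices of $[k_1,k_2+1]$ in one residue class modulo $2\ell+1$. By successive conditioning, the probability that at least $\ell$ of these events occur is at most $(\sum\delta_k)^\ell/\ell!\le1/\ell!$. A union bound over windows, starting values and classes costs $Cm^3/\ell!\le e^{-\ell}/2$.

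Call step $k$ *exceptional* if $|\tilde g_k|\le\delta_k$ or $|\tilde g_{k+1}|\le\delta_{k+1}$. Outside the events above, every walk has at most $2\ell(2\ell+1)\le6\ell^2$ exceptional steps.

**Step 3: tracking.** Choose $z$ nearest to $T_{k_1-1}$. We show by induction that each non-exceptional step $k$ is clear and satisfies $|t_k-(Z_k-Z_{k-1})|\le1/K$.

If this holds before step $k$, then $|T_{k-1}-Z_{k-1}|\le12\ell^2+2$, since an exceptional step contributes at most $2$. Hence, for every $t\in I$,
$$|\Sigma(u_1(t))-k\theta_k|\le19\ell^2,\qquad|\Sigma(u_2(t))-(k+1)\theta_{k+1}|\le19\ell^2.$$
By (8), $|F-\tilde g_k|\le\delta_k-1/k$ and $|G-\tilde g_{k+1}|\le\delta_{k+1}-1/k$ on $I$. A non-exceptional step is therefore clear, with $\operatorname{sign}(FG)=Z_k-Z_{k-1}$. This completes the induction. ∎

## D Proof of Proposition 2: probability of an inner cut

In this section $f$ is entire, $\rho=1/2$, $\ell=\lceil(\log n)^2\rceil$ and $L=\lceil(\log n)^{15}\rceil$, so that $k_0=L^6$. By (9), $|\mu|_j\le1/n$ for $j\ge\ell$.

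### D.1 Stability of the history

The *history* $\mathcal H_k$ records $t_i$ and the sign $\varsigma_i$ of $F(t_i)$ for each step $i\le k$. The vectors $y$ with a given history form, up to a null set, an open polyhedral cone. It is defined by the inequalities $\varsigma_iF(t_i)>\pm F(t)$, where $t$ ranges over the other candidates of step $i$.

Given $\mathcal H_{k-1}$, the inequalities of step $k$ involve at most $n^2$ possible hyperplanes. We call them *walls*. Their normals are $u_1(t)\pm u_1(t')$ for distinct candidates $t,t'$. These are nonzero and belong to $V(S_{k-1}+t+t')$.

**Lemma D.1.** *There is an event $\Omega$ of probability at least $1-Cn^{-7}$ on which $\max_i|\zeta_i|\le\log n$ and the following holds for every $j\le K$. A vector $y'$ has the same history as $y$ up to step $j$ if either*

*(i) $y'$ is the empirical projection of $y$ on $\mathcal P_{j+L}$, or*

*(ii) $y'-y$ is a combination of three directions of levels in $[j+L,K+2]$, with coefficients bounded by $n$.*

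*Proof.* Let $d_k$ be the minimum of $1/n$ and the distance from $y$ to the complement of the cone of $\mathcal H_k$. At a clear step, $|F(t)+F(t')|\ge2/k$, and by (7),
$$|F(t)-F(t')|\ge\frac1k\Big|\int_t^{t'}\kappa_1\Big|\ge\frac1k\|u_1(t)-u_1(t')\|_n.$$
All the walls of this step are then at distance at least $1/k$, so $d_k=d_{k-1}$.

For an arbitrary step, fix $\mathcal H_{k-1}$, its cone $\mathcal C$, and a wall with unit normal $u$. The function $d(\cdot)=\min(1/n,\operatorname{dist}(\cdot,\mathcal C^c))$ is $1$-Lipschitz. Write $y=z+ru$ with $z\perp u$. If $|r|<n^{-10}d(y)$, then $|r|\le2n^{-10}d(z)$. On the other hand, $|r|<d(z)$ implies $y\in\mathcal C$. Since $\|\mu\|_n\le C\sqrt n$, the density of $r$ varies by a bounded factor on $[-1/n,1/n]$. Conditioning on $z$ gives
$$\mathbb P\big(y\in\mathcal C,\ |r|<n^{-10}d(y)\big)\le Cn^{-10}\,\mathbb P(y\in\mathcal C).$$
Summing over walls, histories and steps, we get $d_k\ge n^{-10}d_{k-1}$ for all $k$, with probability at least $1-Cn^{-7}$.

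Apply Lemma C.1 to the dyadic blocks starting from $m=\ell$. With probability at least $1-n^{-7}$, there are at most $C(\log n)^{13}$ unclear steps in total. Let $\Omega$ be the intersection of these two events with $\{\max_i|\zeta_i|\le\log n\}$. On $\Omega$, we have $d_K\ge\exp(-C(\log n)^{14})$ and $\|y\|_n\le n$.

Let $u$ be a unit normal to a wall of one of the first $j$ steps. In both cases (i) and (ii), Lemma B.2 gives $|\langle y'-y,u\rangle_n|\le Cn^4\rho^{L/2}<d_K$. So $y'$ satisfies all the inequalities that define the cone of $\mathcal H_j$. ∎

Fix now $k\in[k_0,K]$. Set $\delta=L^2/k$ and $g_j=\langle y,e(S_{j-1},0)\rangle_n$. On $\Omega$ we have $|y|_j\le C(\log n)^2$ for $\ell\le j\le K+2$.

**Lemma D.2.** *For distinct $i,j\in[k-L,k+1]$,*
$$\mathbb P(\Omega,\ |g_i|\le\delta)\le C\delta,\qquad\mathbb P(\Omega,\ |g_i|\le\delta,\ |g_j|\le\delta)\le C\delta^2.$$

*Proof.* Run the algorithm on the projection of $y$ on $\mathcal P_{k-2L}$, breaking ties by a fixed rule. Let $k\theta$ be the sum of its first $k-3L$ cuts. Then $\theta$ is $\mathcal F_{k-2L}$-measurable, and $k\theta=T_{k-3L}$ on $\Omega$ by Lemma D.1. By (8), on $\Omega$,
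$$|g_j-\langle y,\bar v_j(\theta)\rangle_n|\le CL(\log n)^2/k\le\delta,$$
and likewise for $i$. Given $\mathcal F_{k-2L}$, the two approximating variables are jointly Gaussian with covariance $\mathrm{Id}+O(1/k)$. Their marginal and joint densities are therefore bounded. ∎

### D.2 A product set inside the cone

Fix $\mathcal H_{k-1}$ and its cone $\mathcal C$. Write
$$y=z+\eta_1u_1(0)+\eta_2u_2(0)+\eta_3u_3(0),$$
with $z$ orthogonal to the three directions. Let $R=(\log n)^3$ and
$$Q_\pm=\{\eta:\ \delta<\pm\eta_1\le R,\ |\eta_2|\le R,\ |\eta_3|\le R\}.$$
Let $\mathcal Z_\pm$ be the set of $z$ such that $\{z\}\times Q_\pm\subset\mathcal C$ and $\max_i|\langle z-\mu,p_i\rangle_n|\le4R$. Define
$$\mathcal C^*=(\mathcal Z_+\times Q_+)\cup(\mathcal Z_-\times Q_-)\subset\mathcal C.$$
Whenever $z$ obeys the above coordinate bound and $\eta\in Q_\pm$, the corresponding vector $y'$ satisfies
$$|y'|_j\le CR\log n=o(k\delta),\qquad j=k,k+1,k+2.\tag{10}$$
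Let $E_k$ be the event that $y$ belongs to the set $\mathcal C^*$ of its own history.

**Lemma D.3.** *We have*
$$\mathbb P(E_k^c)\le C\Big(\frac{L^3}k+n^{-7}\Big),\qquad\mathbb P(E_k^c,\ t_k\text{ is inner})\le C\Big(\frac{L^5}{k^2}+n^{-7}\Big).$$

*Proof.* We first show that $E_k$ holds if $y\in\Omega$ and $|g_j|>\delta$ for all $j\in[k-L,k]$. In this case $\eta_1=g_k$, the vector $\eta$ lies in one of the two boxes by (8), and $z$ obeys the coordinate bound. Replace $\eta$ by any $\eta'$ in the same box, and call the resulting vector $y'$. By Lemma D.1(ii), the first $k-L$ steps are unchanged.

Let $e$ be a direction $u_1(t)$ or $u_2(t)$ of a step in $(k-L,k-1]$, and let $j\le k$ be its level. By (8), $\langle y,e\rangle_n=g_j+o(\delta)$. There are two cases.

- If $j<k$, compare $e$ and $u_1(0),u_2(0),u_3(0)$ with the orthonormal family $v_i(T_{k-1}/k)$. By Proposition 1, the inner products of $e$ with these three directions are $O(L/k)$. Thus $\langle y'-y,e\rangle_n=O(RL/k)=o(\delta)$.
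- If $j=k$, then (8) and (10) give $\langle y',e\rangle_n=\eta_1'+o(\delta)$.

At each of these steps, $F$ and $G$ therefore have the same constant signs for $y$ and $y'$. The decisions agree, so $y'\in\mathcal C$. This proves the claim.

The first bound now follows from Lemma D.2 and a union over $j$. If $t_k$ is inner, then $G$ vanishes somewhere, so $|g_{k+1}|\le\delta$ on $\Omega$ by (8). The joint estimate of Lemma D.2 gives the second bound. ∎

### D.3 The constant

**Lemma D.4.** *Uniformly in $k\in[k_0,K]$, in the bin $i$, and in the histories for which $\mathcal C^*$ has positive probability,*
$$\mathbb P(B_k=i\mid\mathcal H_{k-1},E_k)=(1+o(1))\frac\lambda{bk}.$$

*Proof.* Condition also on $z$ and on the box. We treat $Q_+$; for $Q_-$, change all signs. The coordinates of $\eta$ are then independent normal variables of variance $1$ and mean $O(1/n)$, restricted to the sides of the box.

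By (8) and (10), $(F,G,H)=\eta+o(\delta)$ uniformly on $I$. In particular $F>0$, so the algorithm maximizes $F$. Since $G$ is affine in $\eta_2$, we can write
$$G(t)=c(t)\big(\eta_2-\Gamma(t)\big),\qquad c(t)=\langle u_2(0),u_2(t)\rangle_n=1+o(1),$$
where $\Gamma$ does not depend on $\eta_2$. Taking $\eta_2=0$ shows that $\Gamma=o(1)$. Differentiating in $t$, then taking $\eta_2=\Gamma(t)$ and using (7), we get
$$|\Gamma'(t)-\kappa(\eta_1-2\eta_3)|\le\kappa r,\qquad r=o(1)\,(1+|\eta_1|+|\eta_3|).$$
Note that $F'$ has the sign of $\eta_2-\Gamma$. Let $A\subset I$ be the bin, of length $|A|=2/b$.

*Upper bound.* Suppose that $t_k\in A$ is inner. It beats its two neighboring candidates, which are within $2/K$ by (D2). Hence $\Gamma$ crosses the level $\eta_2$ upward in the $2/K$-neighborhood of $A$. The set of levels crossed upward has measure at most the integral of $(\Gamma')_+$ over this neighborhood, hence at most
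$$\kappa(\eta_1-2\eta_3+r)_+(|A|+4/K).$$

*Lower bound.* Suppose that $\eta_1-2\eta_3>r$, so that $\Gamma$ is increasing. Suppose also that $\eta_2=\Gamma(t)$ for some $t\in A$ at distance more than $4/K$ from the ends of $A$. Then $F$ is unimodal with mode $t$. The best candidate is within $2/K$ of $t$, so it is inner and lies in $A$. These values of $\eta_2$ have measure at least
$$\kappa(\eta_1-2\eta_3-r)_+(|A|-8/K).$$

On the range of $\Gamma$, the density of $\eta_2$ is $(1+o(1))/\sqrt{2\pi}$. Also $1/K=o(|A|)$. Integrating over $\eta_1$ and $\eta_3$, the probability is
$$(1+o(1))\frac{\kappa|A|}{\sqrt{2\pi}}\,\mathbb E(|Z|-2Z')_+,$$
where $Z,Z'$ are independent standard normal variables. By symmetry,
$$\mathbb E(|Z|-2Z')_+=\tfrac12\big(\mathbb E|Z|+\mathbb E|Z-2Z'|\big)=\frac{1+\sqrt5}{\sqrt{2\pi}}.$$
Substituting $\kappa=1/(8\sigma^2k)$ and $|A|=2/b$ gives the result. ∎

### D.4 The coupling

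Let $\pi_k(i)=\mathbb P(B_k=i\mid\mathcal H_{k-1})$ for $1\le i\le b$. Let $\pi_k'(i)$ be the nearest number to it in the interval with end points $(1\pm\epsilon)\lambda/(bk)$. By Lemma D.4,
$$\sum_i|\pi_k(i)-\pi_k'(i)|\le\frac\lambda k\,\mathbb P(E_k^c\mid\mathcal H_{k-1})+\mathbb P(E_k^c,\ t_k\text{ is inner}\mid\mathcal H_{k-1}).$$
By Lemma D.3, the expectations of these quantities sum to $O(1/L)$ over $L^6\le k\le K$.

We now generate the history sequentially. At step $k$, draw a fresh uniform variable on $[0,1]$, and reserve for each bin a fixed slot of length $(1+\epsilon)\lambda/(bk)$, the slots being disjoint. Define $B_k^+$, $B_k'$ and $B_k^-$ by using respectively the full slots, their initial parts of length $\pi_k'(i)$, and their initial parts of length $(1-\epsilon)\lambda/(bk)$. Each variable is $0$ when the uniform falls outside its slots.

Couple $B_k$ maximally with $B_k'$, then draw $\mathcal H_k$ from its law given $\mathcal H_{k-1}$ and $B_k$. With probability $1-O(1/L)$, we have $B_k=B_k'$ for all $k$. This proves Proposition 2. ∎

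## E Proofs of the theorems

### E.1 Proof of Theorem 1

Set $\Lambda=\lambda\log K$. By (H), $\Lambda\asymp\log n$ and $\sum_{k=k_0}^K\lambda/k\sim\Lambda$.

**(i)** Fix $\eta>0$ and take $\rho=e^{-2/\eta}$. By (9), $|\mu|_k\le1$ for $k\ge\eta\log n$. Apply Lemma C.1, with $\ell=\lceil(\log m)^2\rceil$, to the dyadic blocks between $\eta\log n$ and $k_0$. With probability tending to one, there are at most $\eta\log n+C_\eta(\log\log n)^{13}$ inner cuts before $k_0$. Since $\eta$ is arbitrary, this number is $o(\Lambda)$ in probability.

By Proposition 2, the number of later inner cuts lies between two sums of independent Bernoulli variables with means $(1\pm\epsilon+o(1))\Lambda$. Chebyshev's inequality concludes.

**(ii)** The lower bound follows from (i) and (1). For the upper bound, take $\epsilon<1/6$, $b=\lfloor\Lambda/(\epsilon\log\Lambda)\rfloor$ and $r=\lceil1/\epsilon\rceil+3$. A given run of $r$ bins is missed by $(B_k^-)$ with probability at most
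$$\exp\big(-(1-2\epsilon)\Lambda r/b\big)\le\Lambda^{-(1-2\epsilon)(1+3\epsilon)}=o(1/b).$$
With probability tending to one, every such run therefore contains a cut. Then $\Delta_n\le(r+1)/b\le(1+6\epsilon)\log\Lambda/\Lambda$, which suffices since $\epsilon$ is arbitrarily small.

**(iii)** Directions are orthogonal to constants, so we may take $f=0$. Starting the blocks of Lemma C.1 at $m=\lceil\log\log n\rceil$ shows that, with probability tending to one, there are at most $C(\log\log n)^{13}$ inner cuts before $k_0$.

Take $b=\lfloor(1+3\epsilon)\Lambda/\log\Lambda\rfloor$. With probability tending to one, at most $(1+2\epsilon)\Lambda$ of the $B_k^+$ are nonzero. Given their number, their values are independent and uniform. The number of bins they miss then has mean at least
$$b(1-1/b)^{(1+2\epsilon)\Lambda}\ge\Lambda^{c}$$
for some $c=c(\epsilon)>0$. Its variance is at most its mean, because the indicators of missed bins are negatively correlated.

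With probability tending to one, at least $\Lambda^c/2$ bins thus receive no inner cut from step $k_0$ on. The early inner cuts and the end cuts occupy only $O((\log\log n)^{13})$ bins. Some bin therefore contains no cut, and $\Delta_n\ge1/b$. Together with (ii), this proves (iii). ∎

### E.2 Proof of Theorem 2

We use the Legendre approximation bound $\|R_df\|\le Cd^{-s}$, valid for $f\in H^s$ and $d\ge1$ [5]. Over the random design, $\mathbb E\|R_df\|_n^2=\|R_df\|^2$. By Markov's inequality, with probability tending to one, all powers of two $m\in[4,n]$ satisfy
$$\sum_{i\ge m/2}\mu_i^2\le\frac n{\tilde\sigma^2}\|R_{m/2-1}f\|_n^2\le Cnm^{-2s}(\log n)^2.$$

Let $m\ge n^{1/(2s+3)}$. In $\sum_{k=m}^{2m}|\mu|_k$, each $|\mu_i|$ has total weight $O(\log m)$. Since $f$ is bounded, the indices outside $[m/2,3m]$ contribute $o(1)$. By Cauchy–Schwarz,
$$\frac1m\sum_{k=m}^{2m}|\mu|_k\le1+C\sqrt n\,m^{-s-1/2}(\log n)^2.$$
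Apply Lemma C.1 with $\ell=\lceil(\log n)^2\rceil$ and sum over these dyadic blocks. They contain at most $Cn^{1/(2s+3)}(\log n)^{14}$ unclear steps. At most $2n^{1/(2s+3)}$ steps precede them. ∎

### E.3 Proof of Theorem 3

Let $\beta=2\alpha+3/2$. With $\Gamma$ now denoting Euler's function, Rodrigues' formula gives
$$\langle f,q_i\rangle=\frac{(-1)^i\sqrt{2i+1}\;\Gamma(\alpha+1)^2}{\Gamma(\alpha+i+2)\,\Gamma(\alpha-i+1)}=c\,i^{-\beta}\big(1+O(1/i)\big),$$
where $c\ne0$ because $\alpha$ is not an integer. Dividing $Y$ by $c$ does not change the tree, so we assume $c=1$. We show that, for some $j_0$ and with probability tending to one,
$$\langle f,e\rangle_n\ge j^{-\beta}/2\quad\text{for every direction }e\text{ of level }j\in[j_0,K+1].\tag{11}$$
Let $\ell=\lceil(\log j)^2\rceil$. Write $f=f_-+f_0+f_+$, according to whether the Legendre degree is below, inside or above $[j-\ell,j+\ell]$.

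**Step 1: low and high degrees.** Both $f_-$ and $f_+$ are uniformly bounded, since $\beta>3/2$. Replacing $e$ by $\bar e$ in $\langle f_-+f_+,e\rangle_n$ thus costs $Cj\rho^\ell=o(j^{-\beta})$. Next, $\langle f_-,\bar e\rangle_n=0$, and by (D1),
$$|\langle f_+,\bar e\rangle_n|\le2D_j,\qquad D_j^2=\sum_{i\le j+\ell}\langle f_+,q_i\rangle_n^2.$$
Over the random design, these inner products are centered, so
$$\mathbb ED_j^2\le(j+\ell+1)^2\|f_+\|^2/n\le Cj^{3-2\beta}/n.$$
The probability that $D_j>j^{-\beta}/20$ for some $j\le K+1$ is therefore $O(K^4/n)$. It tends to zero because $a'<1/5$.

**Step 2: reduction to the continuous norm.** Take $\theta=\Sigma(e)/j$, and define $w$ like $w_j$, but for $\langle\cdot,\cdot\rangle$. Up to normalization, $w_j$ and $w$ minimize the two norms over the same affine subset of $W\mathcal P_j$. Lemma B.2(i) and Pythagoras' theorem give $\|w_j-w\|_n=O(\sqrt{\epsilon_n})$. Using Lemma B.3, approximating $w$ in $\mathcal P_D$ and applying (D1), we get
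$$\langle f_0,e\rangle_n=\langle f_0,w\rangle+O\big(\sqrt\ell\,j^{-\beta}(j^{-1}+\sqrt{\epsilon_n})\big).$$

**Step 3: the main term.** Approximating $W$ and $1/W$ by polynomials gives $|\langle w,q_i\rangle|\le C\rho^{|i-j|}$. With $\xi=\sum_i\langle w,q_i\rangle$, it follows that
$$\langle f_0,w\rangle=j^{-\beta}\big(\xi+O(1/j)\big),\qquad w(1)=\sqrt{2j+1}\,\big(\xi+O(1/j)\big).$$
Write $w=Wp$. Since $(1+x)p'-jp\in\mathcal P_{j-1}$,
$$w(1)^2=\frac12\int_{-1}^1\big((1+x)w^2\big)'dx=1+2j-2\langle(1+x)\chi w,w\rangle=2j+O(1).$$
Moreover $w(1)>0$, because the orthogonal polynomial $p$ has a positive leading coefficient and all its zeros in $(-1,1)$. Hence $\xi=1+O(1/j)$. The three steps prove (11), with $j_0$ depending only on $\alpha$ and $\sigma$.

**Step 4: the noise.** With probability tending to one, $\max_i|\zeta_i|\le\log n$. Then $|\langle\zeta,e\rangle_n|\le C(\log n)^2$ for all directions, by (8). Since $a'\beta<1/2$, the signal in (11), multiplied by $\sqrt n/\tilde\sigma$, exceeds this bound. At every step $k\ge j_0$, the function $G$ is therefore positive on $I$, and the cut is an end cut. Inequality (1) completes the proof. ∎
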